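# A Short Proof of the Regret Bounds for Heavy-Tailed Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Medina and Yang (2016) showed that optimism with truncated losses has regret $\widetilde O(nT^{\frac{2+\epsilon}{2(1+\epsilon)}})$ in $n$-dimensional linear bandits whose noise has only a $1+\epsilon$ moment. We give a short, self-contained proof for the same algorithm and confidence radius. It needs no self-normalized concentration inequality: one scalar supermartingale handles the fluctuations, the truncation bias and the growing truncation level together. We also show that the rate $\widetilde O(T^{\frac{1+2\epsilon}{1+3\epsilon}})$ of their median of means algorithm, for $\epsilon\le1$, follows deterministically once each batch is estimated accurately. With adaptive batch lengths, an equally short argument gives the best general bound we know of.

## 1. Introduction

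In a stochastic linear bandit, a learner repeatedly picks a vector and observes a noisy value of an unknown linear loss at that vector. The classical guarantees assume bounded or sub-Gaussian noise (Dani et al., 2008; Abbasi-Yadkori et al., 2011). For finitely many arms, Bubeck et al. (2013) showed that a moment of order $1+\epsilon$ suffices for sublinear regret. Medina and Yang (2016) did the same for linear bandits. Their main theorem concerns an algorithm that discards large losses, and a second theorem concerns one that plays in batches and takes a median of means.

Later work improved the rate for $\epsilon\le1$ by changing the estimator. Shao et al. (2018) obtained $\widetilde O(nT^{\frac1{1+\epsilon}})$, a rate also reached by online Newton steps (Xue et al., 2023) and Huber regression (Huang et al., 2023; Wang et al., 2025). Tajdini et al. (2025) improved the dependence on $n$ through experimental design and elimination. The original truncation result was extended to kernels by Chowdhury and Gopalan (2019).

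The existing proof of the truncation theorem splits the error vector into a centered part and a bias. The centered part is bounded by a self-normalized inequality, whose proof integrates a family of supermartingales against a Gaussian measure (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011). The bias needs a separate matrix argument and a summation lemma. Finally, the self-normalized inequality requires a fixed range. It therefore yields a radius in terms of the last truncation level, and a further step is needed to reach the current level, which is the one the algorithm uses.

We replace all of this by following the squared error for one round. Its increment contains a negative square, which pays for both the fluctuation and the bias of that round. We divide by the squared truncation level before summing. This gives the current level in the radius and turns the total bias into a harmonic sum.

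The ingredients have a history. Dani et al. (2008) and Zhou et al. (2021) track a similar squared error, using Freedman's inequality and an induction. Our one-step inequality is the one behind the forecaster of Vovk (2001) and Azoury and Warmuth (2001). Combining online regression bounds with scalar concentration appears in Abbasi-Yadkori et al. (2012), Rakhlin and Sridharan (2017) and Chen et al. (2026). Our contribution is to bring the bias and the changing scale into the same step, so that no vector concentration result is needed.

Section 2 fixes notation and Section 3 contains the deterministic arguments. Section 4 completes the proof of the main theorem. The remaining results are not needed for it: Section 5 treats the median of means algorithm, and Section 6 recovers the rate of Tajdini et al. (2025). The printed statements of Medina and Yang need a few corrections, which we note after each theorem and justify in the appendix. In their second theorem, there is also one logarithmic factor that we match only in part of the parameter range.

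## 2. Notation and Preliminaries

Let $B_1$ be the Euclidean unit ball of $\mathbb R^n$, and write $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$. The action set $\mathcal X\subseteq B_1$ is compact, and $\boldsymbol\mu\in B_1$ is unknown. In round $t$ the learner plays an $\mathcal F_{t-1}$-measurable action $\mathbf x_t\in\mathcal X$ and observes $l_t=\boldsymbol\mu^\top\mathbf x_t+\eta_t$, where $\mathcal F_t=\sigma(\eta_1,\dots,\eta_t)$. With $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$, we assume

$$\mathbb E_t\,\eta_t=0,\qquad \mathbb E_t|\eta_t|^{1+\epsilon}\le v. \tag{1}$$

The regret is $\mathrm{Reg}_T=\sum_{t=1}^T\rho_t$, where $\rho_t=\boldsymbol\mu^\top\mathbf x_t-\min_{\mathbf x\in\mathcal X}\boldsymbol\mu^\top\mathbf x\in[0,2]$.

We use two scalar facts.

* **Hoeffding's lemma** (Hoeffding, 1963). If $Y$ lies in an interval of length $2a$, then $\log\mathbb E\exp(\lambda Y)\le\lambda\,\mathbb EY+\lambda^2a^2/2$ for all real $\lambda$.
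* **Ville's inequality** (Ville, 1939). A nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

## 3. Confidence Region Algorithms

Both algorithms of Medina and Yang run the following scheme on surrogate losses $y_t$.

> **Algorithm 1.** Set $\mathbf V_0=\mathbf I$, $\boldsymbol\mu_0=\mathbf 0$, $\beta(0)=1$ and $C_0=B_1$. For $t=1,2,\dots$:
> 1. Choose $(\mathbf x_t,\overline{\boldsymbol\mu}_t)$ minimizing $\boldsymbol\nu^\top\mathbf x$ over $(\mathbf x,\boldsymbol\nu)\in\mathcal X\times C_{t-1}$.
> 2. Play $\mathbf x_t$ and form the surrogate loss $y_t$.
> 3. Set $\mathbf V_t=\mathbf V_{t-1}+\mathbf x_t\mathbf x_t^\top$ and $\boldsymbol\mu_t=\mathbf V_t^{-1}\sum_{s\le t}y_s\mathbf x_s$.
> 4. Set $C_t=\{\boldsymbol\nu:\|\boldsymbol\nu-\boldsymbol\mu_t\|_{\mathbf V_t}\le\beta(t)\}$.

Define

$$e_t=y_t-\boldsymbol\mu^\top\mathbf x_t,\qquad \mathbf s_t=\sum_{j\le t}e_j\mathbf x_j,\qquad Z_t=\|\mathbf s_t\|^2_{\mathbf V_t^{-1}},\qquad h_t=\|\mathbf x_t\|^2_{\mathbf V_t^{-1}}.$$

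Since $\mathbf V_t(\boldsymbol\mu_t-\boldsymbol\mu)=\mathbf s_t-\boldsymbol\mu$ and $\mathbf V_t\succeq\mathbf I$,

$$\|\boldsymbol\mu_t-\boldsymbol\mu\|_{\mathbf V_t}\le\sqrt{Z_t}+1. \tag{2}$$

The rank-one determinant formula gives $\det\mathbf V_{t-1}=(1-h_t)\det\mathbf V_t$, so $0\le h_t<1$. Using $h\le-\log(1-h)$, and then the AM–GM inequality for the eigenvalues, we get the standard bound

$$\sum_{s\le t}h_s\le\log\det\mathbf V_t\le n\log(1+t/n). \tag{3}$$

The next proposition is the usual optimism argument.

**Proposition 1.** *If $\boldsymbol\mu\in C_t$ and $\beta(t)\le\overline\beta$ for $0\le t<T$, then $\mathrm{Reg}_T\le\overline\beta\sqrt{8T\log\det\mathbf V_T}$.*

*Proof.* Let $\mathbf d=\boldsymbol\mu-\overline{\boldsymbol\mu}_t$ and $g=\mathbf d^\top\mathbf x_t$. Since $\boldsymbol\mu\in C_{t-1}$, we have $\rho_t\le g$ and $\|\mathbf d\|_{\mathbf V_{t-1}}\le2\overline\beta$. By Cauchy–Schwarz, $g^2\le h_t\|\mathbf d\|^2_{\mathbf V_t}\le h_t(4\overline\beta^2+g^2)$. As $\overline\beta\ge1$, it follows that

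$$\rho_t^2\le(1-h_t)g^2+4h_t\le8\overline\beta^2h_t.$$

Now use $\mathrm{Reg}_T^2\le T\sum_t\rho_t^2$ and (3). □

It remains to control $Z_t$. Part (a) of the following lemma serves for truncation, and part (b) for the median of means.

**Lemma 1.** *Let $u_t=\mathbf x_t^\top\mathbf V_t^{-1}\mathbf s_{t-1}$. Then*

$$\text{(a)}\quad Z_t\le Z_{t-1}+h_te_t^2+2u_te_t-u_t^2,\qquad\qquad\text{(b)}\quad Z_t\le\sum_{s\le t}e_s^2.$$

*Proof.* Completing the square gives $Z_t=\max_{\boldsymbol\theta}\{2\boldsymbol\theta^\top\mathbf s_t-\|\boldsymbol\theta\|^2_{\mathbf V_t}\}$.

For (a), expand $Z_t=\|\mathbf s_{t-1}\|^2_{\mathbf V_t^{-1}}+2u_te_t+h_te_t^2$. With $\boldsymbol\theta=\mathbf V_t^{-1}\mathbf s_{t-1}$, the first term equals

$$2\boldsymbol\theta^\top\mathbf s_{t-1}-\|\boldsymbol\theta\|^2_{\mathbf V_{t-1}}-u_t^2\le Z_{t-1}-u_t^2.$$

For (b), the quantity being maximized is at most $\sum_{s\le t}\big(2e_s\boldsymbol\theta^\top\mathbf x_s-(\boldsymbol\theta^\top\mathbf x_s)^2\big)\le\sum_{s\le t}e_s^2$. □

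## 4. Truncation

The truncation algorithm is Algorithm 1 with $y_t=l_t\mathbb 1_{|l_t|\le\alpha_t}$, for deterministic levels $1\le\alpha_1\le\alpha_2\le\cdots$. Let $b_t=\mathbb E_te_t$ be the bias of round $t$.

**Proposition 2.** *With probability at least $1-\delta$, for all $t\ge1$,*

$$\frac{Z_t}{\alpha_t^2}\le4\log\frac{\det\mathbf V_t}{\delta}+2\sum_{s=2}^t\frac{b_s^2}{\alpha_s^2}.$$

*Proof.* For $s\ge2$, let $\xi_s=(2u_se_s-u_s^2-2b_s^2)/(4\alpha_s^2)$. Given $\mathcal F_{s-1}$, the numbers $u_s$ and $b_s$ are fixed, and $e_s$ lies in an interval of length $2\alpha_s$. Hoeffding's lemma with $\lambda=u_s/(2\alpha_s^2)$ gives

$$\log\mathbb E_s\exp(\xi_s)\le\frac{2u_sb_s-u_s^2-2b_s^2}{4\alpha_s^2}+\frac{u_s^2}{8\alpha_s^2}=-\frac{(u_s-2b_s)^2}{8\alpha_s^2}\le0.$$

By Ville's inequality, with probability at least $1-\delta$ we have $\sum_{s=2}^t\xi_s\le\log(1/\delta)$ for all $t$.

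Next, $|e_s|\le\alpha_s+1\le2\alpha_s$. Dividing Lemma 1(a) by $\alpha_s^2\ge\alpha_{s-1}^2$ therefore gives

$$\frac{Z_s}{\alpha_s^2}\le\frac{Z_{s-1}}{\alpha_{s-1}^2}+4h_s+4\xi_s+\frac{2b_s^2}{\alpha_s^2}.$$

Sum over $s$, starting from $Z_1/\alpha_1^2=h_1e_1^2/\alpha_1^2\le4h_1$, and apply (3). □

We can now prove the main theorem. Write

$$A_t=\log\frac{\det(\mathbf V_t)^{1/2}}{\delta},\qquad\widetilde A=\log\frac{(1+T/n)^{1/2}}{\delta}.$$

**Theorem 1** (Medina and Yang, 2016, Theorem 1). *Assume (1) with $\epsilon>0$, and let $0<\delta\le1/2$. Run the truncation algorithm with*

$$\alpha_t=t^{\frac1{2(1+\epsilon)}},\qquad\beta(t)=2\sqrt{2t^{\frac1{1+\epsilon}}(A_t+v^2\log T)}+1.$$

*With probability at least $1-\delta$,*

$$\begin{aligned}\mathrm{Reg}_T&\le C\sqrt{T^{\frac{2+\epsilon}{1+\epsilon}}(A_T+v^2\log T)\log\det\mathbf V_T}\\&\le Cn\sqrt{T^{\frac{2+\epsilon}{1+\epsilon}}(\widetilde A+v^2\log T)\log(1+T/n)}.\end{aligned}$$

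*If $v$ also bounds $\mathbb E_t|l_t|^{1+\epsilon}$, then $C=12$ for every $\epsilon$. Under (1) alone, $C$ depends only on an upper bound for $\epsilon$; in particular it is universal for $\epsilon\le1$.*

*Proof.* The second inequality follows from (3). For the first, suppose that almost surely

$$\sum_{s=2}^Tb_s^2/\alpha_s^2\le4v^2\log T. \tag{4}$$

Proposition 2 then gives $Z_t\le8\alpha_t^2(A_t+v^2\log T)=(\beta(t)-1)^2$ for all $t\le T$. So $\boldsymbol\mu\in C_t$ by (2), and Proposition 1 applies with $\overline\beta=\beta(T)$. Since $2A_T\ge2\log2>1$, we have $\beta(T)\le3\alpha_T\sqrt{2(A_T+v^2\log T)}$. This gives the claim with $C=12$.

To check (4), note that $b_s=-\mathbb E_s[l_s\mathbb 1_{|l_s|>\alpha_s}]$ and $\alpha_s^{1+\epsilon}=\sqrt s$. Hence

$$\frac{|b_s|}{\alpha_s}\le\frac1{\sqrt s}\,\mathbb E_s\big[|l_s|^{1+\epsilon}\mathbb 1_{|l_s|>\alpha_s}\big].$$

If $v$ bounds the moment of the loss, then $b_s^2/\alpha_s^2\le v^2/s$. So (4) holds and we are done.

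Now assume only (1). If $|l_s|>\alpha_s$, then $|\eta_s|\ge|l_s|-1\ge(1-1/\alpha_s)|l_s|$. For $s\ge2$ this gives

$$b_s^2/\alpha_s^2\le\omega_sv^2/s,\qquad\omega_s=(1-1/\alpha_s)^{-2(1+\epsilon)}.$$

The factor $\omega_s$ increases with $\epsilon$ and tends to $1$ as $s\to\infty$. Thus (4) holds for all $T\ge T_0$, where $T_0$ depends only on an upper bound for $\epsilon$.

The horizons $T<T_0$ are absorbed into the constant. Because $C_0=B_1$, the action $\mathbf x_1$ has the largest norm $D$ in $\mathcal X$. So $\log\det\mathbf V_T\ge\log(1+D^2)\ge D^2/2$, and

$$\mathrm{Reg}_T\le2DT\le\sqrt{T_0}\,\beta(T)\sqrt{8T\log\det\mathbf V_T}.$$

Hence $C=12\sqrt{T_0}$ works for every $T$. □

Three points relate this statement to the printed one.

* **The moment.** Medina and Yang define $v$ by (1), but their proof uses it as a bound on the moment of the loss. We have covered both readings. Under (1) alone, no constant works for all $\epsilon$ at once (Appendix A.1). The large factor $\sqrt{T_0}$ can always be avoided by using $2^\epsilon(1+v)$ in place of $v$, since this bounds the moment of the loss.
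* **The radius.** The printed $\beta(t)$ contains $A_T$, which is unknown at time $t$. We read it as $A_t$, as in their Corollary 2. If one instead uses the a priori bound $n\widetilde A\ge A_T$ in the radius, the same proof gives the second regret bound.
* **The confidence level.** The condition $\delta\le1/2$ only absorbs the additive $1$ in $\beta$. For larger $\delta$, the proof gives the first bound with $A_T+1$ in place of $A_T$, and some such change is necessary (Appendix A.2). The second bound changes only by a constant factor, since $n\widetilde A\ge\frac12\log2$.

## 5. Median of Means

From now on $0<\epsilon\le1$ and $v>0$. For a parameter $L\ge\log2$, set

$$\gamma=\frac\epsilon{1+\epsilon},\qquad k=\lfloor8L\rfloor,\qquad\kappa=(12v)^{\frac1{1+\epsilon}}(8L)^\gamma.$$

Given $r\ge k$ losses, the estimator $\mathrm{MoM}_L$ forms $k$ consecutive blocks of length $N=\lfloor r/k\rfloor$ and returns a median of the block means (Alon et al., 1999). Guarantees of the following kind are standard (Bubeck et al., 2013). We prove this one through a moment bound of the type due to von Bahr and Esseen (1965).

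**Lemma 2.** *Suppose $\mathbf x$ is played $r\ge k$ times in a row, with $\mathbf x$ and $r$ determined by the past. Conditionally on that past, $|\mathrm{MoM}_L-\boldsymbol\mu^\top\mathbf x|\le\kappa r^{-\gamma}$ with probability at least $1-\exp(-L)$.*

*Proof.* The function $f(a)=|a|^{1+\epsilon}$ satisfies $|f'(a+b)-f'(a)|\le(1+\epsilon)2^{1-\epsilon}|b|^\epsilon$. Integrating,

$$f(a+b)\le f(a)+f'(a)b+2^{1-\epsilon}|b|^{1+\epsilon}.$$

Add the noise variables of a block one at a time. The linear terms have mean zero, so the block sum has $(1+\epsilon)$-th moment at most $2^{1-\epsilon}Nv$, given everything before the block. By Markov's inequality and $r\le2kN\le16LN$, the block mean errs by more than $\kappa r^{-\gamma}$ with conditional probability at most

$$\frac{2^{1-\epsilon}}{12}\Big(\frac r{8LN}\Big)^\epsilon\le\frac16.$$

If the median errs, then so do at least $k/2$ blocks. A union bound over sets of blocks bounds the probability of this by $2^k6^{-k/2}\le\exp(-k/5)$. Finally, $k\ge8L-1\ge5L$. □

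The batched algorithm runs Algorithm 1 for $m$ steps. At step $i$ it plays $\mathbf x_i$ for $r=\lceil T/m\rceil$ rounds, and $y_i$ is the $\mathrm{MoM}_L$ estimate from those rounds. We assume $r\ge k$, so that the algorithm is defined. Counting all $mr\ge T$ rounds can only increase the regret.

**Theorem 2** (cf. Medina and Yang, 2016, Theorem 2). *Let $0<\delta<1$, $m=\lceil T^{\frac{2\epsilon}{1+3\epsilon}}\rceil$ and $L=\log(2m/\delta)$. For $i\ge1$, let*

$$\beta(i)=\kappa r^{-\gamma}\Bigg(\sqrt{2\log\frac{m\det(\mathbf V_i)^{1/2}}{\delta}}+\sqrt i\Bigg)+1.$$

*There is a universal constant $C$ such that, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T\le CT^{\frac{1+2\epsilon}{1+3\epsilon}}\sqrt{n\log\Big(1+\frac mn\Big)}\,\Big[v^{\frac1{1+\epsilon}}L^\gamma\Big(T^{-\frac\epsilon{1+3\epsilon}}\sqrt L+1\Big)+1\Big].$$

*Proof.* By Lemma 2 and a union bound, with probability at least $1-\delta$ we have $|e_i|\le\kappa r^{-\gamma}$ for all $i\le m$. The rest is deterministic. Lemma 1(b) and (2) give

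$$\|\boldsymbol\mu_i-\boldsymbol\mu\|_{\mathbf V_i}\le\kappa r^{-\gamma}\sqrt i+1\le\beta(i).$$

By Proposition 1 and (3), $\mathrm{Reg}_T\le r\beta(m)\sqrt{8mn\log(1+m/n)}$.

Put $\tau=T^{\frac\epsilon{1+3\epsilon}}$, so that $\tau^2\le m\le2\tau^2$ and $(T/\tau^2)^\gamma=\tau$. From $T/m\le r\le2T/m$ we get $r\sqrt m\le2T/\tau$ and $r^{-\gamma}\le\sqrt2/\tau$. Since $\log\det\mathbf V_m\le m$ by (3),

$$\beta(m)\le\kappa r^{-\gamma}\big(\sqrt{2L}+2\sqrt m\big)+1\le2\kappa\sqrt L/\tau+4\kappa+1.$$

Substituting these bounds and $\kappa\le12v^{\frac1{1+\epsilon}}L^\gamma$ completes the proof. □

Here each batch is estimated at confidence $\delta/m$, as in the analysis of Medina and Yang. Their printed bound assumes $T^\gamma>n$ and reads

$$Cv^{\frac1{1+\epsilon}}T^{\frac{1+2\epsilon}{1+3\epsilon}}\sqrt{n\log\tfrac{2T^\gamma}{n\delta}}\,\Big[\log^\gamma\big(\tfrac{2T}\delta\big)\Big(T^{-\frac\epsilon{1+3\epsilon}}\sqrt{2n\log\tfrac{2T^{2\gamma}}{n\delta}}+1\Big)+1\Big].$$

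This cannot hold as $v\to0$ or when $\epsilon>1$ (Appendices A.2 and A.3). That explains our placement of $v$ and our range of $\epsilon$. Under their assumption, $L\le\log\frac{2T}\delta$ and $L\le2\log\frac{2T^{2\gamma}}{n\delta}$, so our terms in $L$ are at most theirs up to constants.

One difference remains. Our first logarithm is $\log(1+m/n)$, which is also what their Proposition 2 gives for $m$ batches. It is at most a constant times the printed $\log\frac{2T^\gamma}{n\delta}$ if $\epsilon=1$ or $n\delta\le T^{\gamma/2}$. Otherwise our bound may be larger by a factor $O(\sqrt{\log T})$, and we do not claim the printed logarithm there.

## 6. Adaptive Batch Lengths

The last proof used only the accuracy of each batch, so it is natural to choose that accuracy adaptively. We borrow the determinant-doubling schedule that Wan et al. (2023) designed for quantum bandits and Wu et al. (2023) used with heavy tails in that setting. We combine it with Lemma 2 and omit the regression step.

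> **Algorithm 2.** Set $L=\log(2T/\delta)$, $\mathbf W_0=\mathbf I$ and $C_0=B_1$. For $i=1,2,\dots$, stopping after round $T$:
> 1. Choose $(\mathbf x_i,\overline{\boldsymbol\mu}_i)$ as in Algorithm 1, and let $w_i=\|\mathbf x_i\|_{\mathbf W_{i-1}^{-1}}$.
> 2. Play $\mathbf x_i$ for $r_i=k+\lfloor(\kappa/w_i)^{1/\gamma}\rfloor$ rounds (until the end if $w_i=0$), and let $y_i$ be the $\mathrm{MoM}_L$ estimate.
> 3. Set $\mathbf W_i=\mathbf W_{i-1}+\mathbf x_i\mathbf x_i^\top/w_i^2$ and $C_i=\{\boldsymbol\nu\in C_{i-1}:|\boldsymbol\nu^\top\mathbf x_i-y_i|\le w_i\}$. If $C_i$ is empty, play arbitrarily from then on.

**Theorem 3.** *Let $0<\delta<1$ and $M=1+n\log_2(1+T^2/\kappa^2)$. With probability at least $1-\delta$, Algorithm 2 satisfies*

$$\mathrm{Reg}_T\le2\kappa M^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}}+2kM.$$

*Proof.* Each completed batch doubles $\det\mathbf W_i$. It also has $(\kappa/w_i)^{1/\gamma}\le r_i\le T$, so $w_i^{-2}\le T/\kappa^2$. Hence $2^i=\det\mathbf W_i\le(1+T^2/\kappa^2)^n$, and at most $M$ batches are begun.

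Since $\kappa r_i^{-\gamma}\le w_i$, Lemma 2 and a union bound over at most $T$ batches show that $\boldsymbol\mu$ lies in every $C_i$ with probability at least $1-\delta$. On this event, $\mathbf d=\boldsymbol\mu-\overline{\boldsymbol\mu}_i$ satisfies $\|\mathbf d\|_2\le2$ and $|\mathbf d^\top\mathbf x_j|\le2w_j$ for all $j<i$. So $\|\mathbf d\|^2_{\mathbf W_{i-1}}\le4i$, and each round of batch $i$ has regret at most $\mathbf d^\top\mathbf x_i\le2\sqrt M\,w_i$.

The first $k$ rounds of all batches together cost at most $2kM$. If batch $i$ has $q_i$ further rounds, then $q_i\le(\kappa/w_i)^{1/\gamma}$, so these rounds cost at most $2\kappa\sqrt M\,q_i^{1-\gamma}$. By concavity, $\sum_iq_i^{1-\gamma}\le M^\gamma T^{1-\gamma}$, and the bound follows. □

For fixed $v$ and $n\le T$, this is the rate $\widetilde O(n^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}})$ of Tajdini et al. (2025) for general action sets. The proof needs neither an optimal design nor a discretization of $\mathcal X$. For $\epsilon=1$ the rate is $\widetilde O(n\sqrt T)$.

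## 7. Conclusion

The truncation theorem of Medina and Yang follows from a one-step inequality for the squared error, Hoeffding's lemma and Ville's inequality. For batched algorithms, the only probabilistic input is the accuracy of a scalar mean estimate, and this already gives the rate of Tajdini et al. (2025). Their lower bound is of order $n^{\frac{2\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}$. We do not know whether an equally simple argument can reach it when $\epsilon<1$.

## A. Why the Corrections Are Needed

No proof above depends on this appendix.

**A.1. Dependence on $\epsilon$ in Theorem 1.** Take $n=1$, $\mathcal X=\{-1,1\}$, $\mu=1/2$ and $\delta=1/2$, with independent uniform signs as noise. Then (1) holds with $v=1$ for every $\epsilon$. Given $T$, choose $\epsilon$ so large that $\alpha_T<3/2$. Each $x_ty_t$ is then $0$ or $-1/2$, with equal conditional probabilities. With probability $3/4$, therefore, $\mu_t<0$ for all $t\ge2$, and the algorithm plays the wrong action $+1$ from round $3$ on. Its regret is at least $T-2$, while the bound is $O(C\sqrt T\log T)$. So no single $C$ serves all $\epsilon$ under (1) alone.

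**A.2. The additive $1$ in the radius.** Take $n=1$, $\mathcal X=\{-D,D\}$ and zero noise, so that any $v>0$ is admissible. Choose $\mu\in\{-1,1\}$ so that the first action is wrong. The regret is then at least $2D$. For fixed $T$, the printed bound of Theorem 2 tends to $0$ with $v$. Likewise, the first bound of Theorem 1 would be $o(D)$ as $v\to0$, $D\to0$ and $\delta\to1$.

**A.3. The range of $\epsilon$ in Theorem 2.** For $\mathcal X=B_1$, standard Gaussian noise and $n\le\sqrt T$, every algorithm has expected regret at least $cn\sqrt T$ for some $\boldsymbol\mu\in B_1$, where $c>0$ is universal (Lattimore and Szepesvári, 2020, Theorem 24.2). Fix $\epsilon>1$, and take $n=\lfloor\sqrt T\rfloor<T^{\epsilon/(1+\epsilon)}$ and $\delta=1/T$. The lower bound is then linear in $T$. The printed bound would give expected regret

$$\widetilde O\Big(T^{\frac14+\frac{1+2\epsilon}{1+3\epsilon}}+T^{\frac12+\frac{1+\epsilon}{1+3\epsilon}}\Big)=o(T),$$

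a contradiction.
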